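# Connectivity Alone Saves Pooled Testing Costs: The Sharp Low-Prevalence Guarantee for Uniformly Seeded Independent Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling methods for social graphs usually look for communities. We ask how much can be saved on a graph that is merely connected. Suppose that nodes become seeds independently with a common probability, and that the disease spreads by an untruncated independent cascade with propagation probability $\phi$. We prove that, on the worst large connected graph, the optimal cost per person of Dorfman's two-stage method is $(2+o(1))\sqrt{r_1(1-\phi)/(1+\phi)}$ as the prevalence rate $r_1$ tends to zero. For i.i.d. samples the cost is $(2+o(1))\sqrt{r_1}$. The guarantee needs no assumption on degrees or communities. We also show that, at any prevalence rate, connected pools in regular graphs of growing girth cost the same in the limit as consecutive samples from a two-state Markov chain. Given $\phi$ and $r_1$, the correlation of this chain does not depend on the degree.

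**Keywords:** group testing, social networks, independent cascades, percolation, arborescences.

## I. Introduction

Pooled testing reduces the cost of screening a population in which few people are infected. Dorfman's two-stage method [1] partitions the samples into pools, tests each pool, and retests the members of each positive pool. A pool of one sample needs no retest. The *expected relative cost* is the expected number of tests per person. For i.i.d. samples with prevalence rate $r_1\to0$, the best pool size gives a cost of $(2+o(1))\sqrt{r_1}$.

Lin, Yu, Liu, Chang and Chen [2] studied correlated samples in two settings. For people waiting in a line, they proved that correlation lowers the cost. In particular, if the samples form a two-state Markov chain with correlation $\omega$, then $M$ consecutive samples have expected relative cost

$$\frac{M+1}{M}-r_0\big(\omega+(1-\omega)r_0\big)^{M-1},\qquad r_0=1-r_1. \tag{1}$$

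For a social graph, they used community detection to arrange the nodes in a line, and they observed savings in simulations. This suggests a question that joins the two settings: *how good a line can be made from an arbitrary connected social graph?*

Silva and Singh [3] showed that optimal pooling on a network is computationally hard. They and Sewell [4] proposed heuristics. Bertolotti and Jadbabaie [5] proved a saving for pooling by community in a stochastic block model, and that saving disappears with the community structure. Li, Chai and Zhang [6] studied graph-aware one-stage designs. The closest guarantee for general graphs is due to Nikpey *et al.* [7], who group nodes along a spanning tree in a related percolation model. Their method allows misclassifications, and their upper and lower bounds do not match. We know of no earlier sharp guarantee for exact identification on all connected graphs.

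We work under three assumptions.

- **(A1) Connected graph:** $G=(V,E)$ is a simple connected graph with $n$ nodes.
- **(A2) Uniform seeding:** each node is a seed with probability $\rho\in(0,1)$, independently.
- **(A3) Independent cascade:** each edge is open with probability $\phi\in(0,1)$, independently of everything else. A node is infected if an open path joins it to a seed.

Assumption (A3) gives the final state of the independent cascade model [8]. The simulations in [2] stop that cascade after two generations, whereas we let it finish.

Let $X_v$ be the indicator that $v$ is infected, and let $p_v=\mathsf P(X_v=1)$. The prevalence rate is $r_1=\frac1n\sum_vp_v$. Put

$$\kappa=\frac{1-\phi}{1+\phi}.$$

On an infinite line, one seed infects $1/\kappa$ consecutive people on average. When seeds are rare, long pools therefore yield about $\kappa$ positive pools per infected person. Our main result is that every large connected graph does at least as well.

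**Theorem 1.** *For every $\phi\in(0,1)$ and $\varepsilon>0$ there are $M_0$ and $\rho_0>0$, depending only on $\phi$ and $\varepsilon$, with the following property. Suppose that (A1)–(A3) hold, $n\ge M_0$ and $\rho\le\rho_0$. Then the nodes can be arranged in one line such that, for every $M\ge M_0$, cutting the line into consecutive pools of size $M$ gives at most $(\kappa+\varepsilon)nr_1$ positive pools in expectation. The last pool may be shorter. In particular, the expected relative cost is at most*

$$\frac1M+\frac1n+(\kappa+\varepsilon)Mr_1. \tag{2}$$

The constant $\kappa$ cannot be improved, even with unequal pool sizes. Let $\mathrm{OPT}(G,\rho)$ be the least expected relative cost over all partitions of $V$. For fixed $\phi$, define

$$C^*(r)=\limsup_{n\to\infty}\ \sup\{\mathrm{OPT}(G,\rho): G\text{ connected with }n\text{ nodes},\ r_1\le r\}.$$

**Theorem 2.** *Under (A1)–(A3), $C^*(r)=(2+o(1))\sqrt{\kappa r}$ as $r\to0$.*

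For homogeneous graphs we also have results at every prevalence rate. Given $\phi$ and $r_1$, define $s\in(0,1)$ and $\omega$ by

$$s(1-\phi+\phi s)=r_0,\qquad 1-\omega=\frac{1-\phi}{(1-\phi+\phi s)(1+\phi s)}. \tag{3}$$

Let $\Psi(M,r_1)$ be the value of (1) for this $\omega$. As $r_1\to0$, we have $\omega\to2\phi/(1+\phi)$.

**Theorem 3.** *Suppose that (A1)–(A3) hold and $p_v=r_1$ for all $v$, as in a vertex-transitive graph. Then every connected pool of $M$ nodes has expected relative cost at most $\Psi(M,r_1)$.*

**Theorem 4.** *Fix $d\ge2$, $\phi$ and $\rho$. Let $G_i$ be $d$-regular graphs satisfying (A1)–(A3), with girth tending to infinity. Their prevalence rates converge to a limit $r_1$, and*

$$\liminf_{i\to\infty}\mathrm{OPT}(G_i,\rho)\ge\inf_M\Psi(M,r_1).$$

*If each $G_i$ has a Hamiltonian path, then $\mathrm{OPT}(G_i,\rho)$ converges to the right-hand side.*

Section II proves Theorem 1. Section III proves Theorems 3 and 4 and deduces Theorem 2. Section IV gives numerical values, and Section V discusses limitations and extensions.

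## II. Mathematical Analyses and Proofs

Suppose that nodes choose neighbors in their own pools as *targets*, without forming a cycle. A positive pool then contains an infected node whose target is uninfected or missing. This is the idea behind Hunter's bound for a union of events [9].

A uniformly random neighbor turns out to be a good enough target on average. This is related to local friendship paradoxes such as those in [10]. However, random targets form cycles. We contract the small sets in which cycles cannot be avoided, in the spirit of Edmonds [11], and show that each contracted set still meets the bound $\kappa$.

### A. Preliminaries

Fix an integer $R\ge\max\{2,15/(\phi\varepsilon)\}$ and set

$$\delta=\frac1R,\quad L=R^R,\quad Q=(LR)^{R+1},\quad M_0=(R+2)Q,\quad \rho_0=\min\Big\{\frac\phi2,\frac1{(R+1)L}\Big\}.$$

Write $X_S=\max_{v\in S}X_v$, $I(S)=\sum_{v\in S}p_v$, $I=I(V)$ and $q(a,b)=\mathsf P(X_a=1,X_b=0)$. We will use the inequality $1-(1-y)^m\ge my/(1+my)$ for $y\in[0,1]$ and integers $m\ge0$.

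For an edge $ab$, the event $\{X_{\{a,b\}}=1\}$ does not depend on the state of $ab$. Hence

$$\mathsf P(X_a=X_b=1)\ge\phi\big(p_a+q(b,a)\big),\qquad\text{and so}\quad p_b\ge\phi p_a. \tag{4}$$

Call a neighbor $b$ *essential* for $a$ if $a$ is infected but would not be if $ab$ were closed. At most one neighbor is essential for $a$, since a simple open path from $a$ to a seed uses at most one edge at $a$. Consider the event that $b$ is infected and $a$ is not in $G-ab$. Intersecting it with the two states of $ab$ gives

$$\mathsf P(b\text{ is essential for }a)=\frac{\phi}{1-\phi}\,q(b,a). \tag{5}$$

### B. Anchors, twigs and blocks

Root a spanning tree of $G$ at a node with the smallest $p_v$. Choose a residue class of depths modulo $R$ whose nodes have total infection probability at most $\delta I$. The set $Z$ of *anchors* consists of the root, the nodes in this class, and all nodes with at least $R$ children. By (4), a node of the last kind has $p_v\le(\delta/\phi)I(\text{children of }v)$. Therefore

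$$I(Z)\le I/n+\delta I+\delta I/\phi\le3\delta I/\phi. \tag{6}$$

Consider the nonempty anchor-free sets that have exactly one edge to the rest of $G$. Each consists of a node of the spanning tree and all its descendants, so any two are nested or disjoint. Call the maximal ones *twigs*. A twig has fewer than $R$ levels and fewer than $R$ children per node, so it has fewer than $L$ nodes. Its *foot* is its unique neighbor outside it.

The nodes outside all twigs induce the *core*, which contains all anchors and all feet. Let $d_v$ denote degree in the core.

Every nonempty anchor-free subset of the core has at least two core edges leaving it. Otherwise that subset, together with its twigs, would itself lie in a twig. In particular, $d_v\ge2$ for every core node $v\notin Z$.

We now partition the non-anchor core nodes into *blocks*. Each core edge $ab$, directed out of the block containing $a$, receives a weight $x_{ab}$. For a union $W$ of blocks, let

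$$\mathrm{out}(W)=\delta|W|+\sum_{a\in W,\ b\notin W}x_{ab}.$$

**Lemma 5.** *The blocks and weights can be chosen so that:*

1. *$1/d_a\le x_{ab}\le1/2$, and $x_{ab}=1/d_a$ if $\{a\}$ is a block;*
2. *$\mathrm{out}(W)\ge1$ for every nonempty union $W$ of blocks;*
3. *every block $U$ with $|U|>1$ induces a 2-edge-connected graph and satisfies $|U|<R$ and $\mathrm{out}(U)=1$.*

**Proof.** Start with singletons and $x_{ab}=1/d_a$. If property 2 fails, take an inclusion-minimal violating union $W$. It contains at least two blocks, and $|W|<R$.

Suppose that $W$ splits into nonempty sets $W_1,W_2$ joined by at most one edge. By property 3, no block is split. Minimality then gives $\mathrm{out}(W)\ge\mathrm{out}(W_1)+\mathrm{out}(W_2)-1\ge1$, a contradiction. Thus $W$ is 2-edge-connected.

Merge $W$ into one block. At least two core edges leave it, so their weights can be raised, without exceeding $1/2$, until $\mathrm{out}(W)=1$. Properties 1 and 3 are preserved. The number of blocks decreases, so the process ends. ∎

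Define the costs of a block $U$ and of a twig $T$ with foot $v$ by

$$\bar c(U)=\delta|U|\,\mathsf P(X_U=1)+\sum_{a\in U,\ b\notin U}x_{ab}\,\mathsf P(X_U=1,X_b=0),$$

$$c(T)=\mathsf P(X_T=1,X_v=0).$$

### C. Local inequalities

A block may cost more than $\kappa I(U)$, so we transfer cost between neighbors. For a core node $v$, let $N(v)$ be its core neighbors outside its block. For an anchor, $N(v)$ consists of all its core neighbors. Put

$$A_v=\sum_{u\in N(v)}q(u,v),\qquad B_v=\sum_{u\in N(v)}q(v,u),$$

$$D_v=\max\Big\{2,\frac{(1+\phi)(p_v-\rho)}{\phi p_v}\Big\},\qquad\lambda_v=\frac{\phi}{(1+\phi)D_v},\qquad\Delta_v=\lambda_v(A_v-B_v).$$

Note that $A_v-B_v=\sum_{u\in N(v)}(p_u-p_v)$, and that $\lambda_v$ is a nonincreasing function of $p_v$. Summing over the core gives

$$\sum_v\Delta_v=\sum_{\{u,v\}:\ u\in N(v)}(\lambda_v-\lambda_u)(p_u-p_v)\ge0. \tag{7}$$

By (5), $w_v=\phi A_v/(1-\phi)$ is the probability that some node of $N(v)$ is essential for $v$. A seed has no essential neighbor, so $w_v\le p_v-\rho$. Hence $A_v\le\kappa p_vD_v$, and

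$$\lambda_vA_v\le\kappa\phi p_v,\qquad\lambda_v\le\frac{\phi}{2(1+\phi)}. \tag{8}$$

For a node $y$ in a twig $T$, let $\tau_y$ be the probability that an open path joins $y$ to the foot. Let $t_T=\sum_{y\in T}\tau_y$, and let $t_v$ be the sum of $t_T$ over the twigs with foot $v$.

**Lemma 6.** *Every twig satisfies $c(T)+\kappa\phi\rho\,t_T\le(\kappa+\delta)I(T)$.*

**Proof.** Let $v$ be the foot, and let $h_y$ be the distance from $y$ to $v$ in the spanning tree. If $X_T=1$ and $X_v=0$, then some seed in $T$ is not joined to $v$. Since $\tau_y\ge\phi^{h_y}$,

$$c(T)+\kappa\phi\rho t_T\le\rho\sum_{y\in T}\big(1-(1-\kappa\phi)\tau_y\big)\le\rho\sum_{y\in T}\big(1-\phi^{h_y}+\kappa\phi^{h_y+1}\big).$$

As $n>L$, the foot has a neighbor $u\notin T$. Consider the disjoint events that a specified node is the only seed in $T\cup\{u,v\}$. Count only infections of $T$ from $u$, from $v$, and between ancestors and descendants in $T$, including the seed itself. This gives

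$$\begin{aligned}I(T)&\ge\rho(1-\rho)^L\sum_{y\in T}\Big(1+2\sum_{i=1}^{h_y-1}\phi^i+\phi^{h_y}+\phi^{h_y+1}\Big)\\&=\frac{\rho(1-\rho)^L}{\kappa}\sum_{y\in T}\big(1-\phi^{h_y}+\kappa\phi^{h_y+1}\big).\end{aligned}$$

Finally, $(1-\rho)^{-L}\le1/(1-\rho L)\le1+\delta$. ∎

**Lemma 7.** *Every singleton block satisfies*

$$\bar c(\{v\})+\Delta_v\le(\kappa+2\delta)p_v+\kappa\phi\rho\,t_v.$$

**Proof.** Drop the subscript $v$, and note that $\bar c(\{v\})=\delta p+B/d$. Say that $v$ is *locally infected* if it is infected in the subgraph formed by $v$ and its twigs. The probability $\rho'$ of this event satisfies $\rho\le\rho'\le\rho(1+t)$. Put

$$z=p-\rho',\qquad D'=\frac{(1+\phi)z}{\phi p}\le D.$$

A locally infected node has no essential core neighbor. Thus $w\le z$, which means $A\le\kappa pD'$.

Let $Y$ be the set of core neighbors of $v$ that are infected in $G-v$. For a core neighbor $u$, the event $\{X_v=1,u\notin Y\}$ does not depend on the edge $uv$. The event $\{X_v=1,X_u=0\}$ implies this event and that $uv$ is closed. Also, $Y\ne\emptyset$ whenever $v$ is infected but not locally infected. Therefore

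$$B\le(1-\phi)\,\mathsf E[X_v(d-|Y|)]\le(1-\phi)(dp-z)=\kappa p\big((1+\phi)d-\phi D'\big).$$

Let $\Gamma=B/d+\lambda(A-B)-\kappa p$. If $\lambda\ge1/d$, then $\Gamma\le0$ by (8). Otherwise the bounds on $A$ and $B$ give

$$\Gamma\le\kappa\phi p\,\frac{d-D'}{d}\cdot\frac{D-d}{D}. \tag{9}$$

The right-hand side is positive only when $D'<d<D$. In that case $D>2$, so $D=(1+\phi)(p-\rho)/(\phi p)$ and $\phi d<2$. Considering seeds among the core neighbors, and using $2\rho\le\phi$, we get

$$z\ge(1-\rho')\big(1-(1-\phi\rho)^d\big)\ge(1-p)\frac{\phi\rho d}{1+\phi}.$$

Consequently,

$$\frac{d-D'}{d}\le\frac{p-\rho}{p}+\rho,\qquad\frac{D-d}{D}\le\frac{D-D'}{D}=\frac{\rho'-\rho}{p-\rho}\le1.$$

By (9), $\Gamma\le\kappa\phi(\rho'-\rho)+\rho p\le\kappa\phi\rho t+\delta p$. ∎

For larger blocks we need the following percolation inequality.

**Lemma 8.** *Let $H$ be a simple 2-edge-connected graph whose edges are open independently with probability $\phi$. Let $C$ be the open component of a node $u$ of degree $j$. For every node $a$,*

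$$\kappa\,\mathsf E|C|+\phi\,\mathsf P(a\in C)\ge1+\kappa\phi(j-2).$$

**Proof.** If $a=u$, use $\mathsf E|C|\ge1+\phi j$ and $\kappa(1+\phi)+\phi=1$.

Otherwise choose two edge-disjoint paths from $u$ to $a$ with minimum total length. Their union $H_0$ is 2-edge-connected and has $k\ge3$ nodes. The other $j-2$ neighbors of $u$ lie outside $H_0$, since otherwise one of the paths could be shortened. Let $C_0$ be the open component of $u$ in $H_0$. Then $\mathsf E|C|\ge\mathsf E|C_0|+\phi(j-2)$, so it suffices to prove

$$\kappa\,\mathsf E|C_0|+\phi\,\mathsf P(a\in C_0)\ge1. \tag{10}$$

Explore $C_0$ by repeatedly examining an unexamined edge from a reached node to an unreached node. Begin along a shortest path to $a$, for as long as its edges are open. This path has at most $k-2$ edges, because $H_0$ is not a path.

Let $F$ count the closed edges found. By Wald's identity, $(1-\phi)(\mathsf E|C_0|-1)=\phi\,\mathsf EF$. Writing $P_i=\mathsf P(F=i)$, we obtain

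$$\kappa\,\mathsf E|C_0|=1-\frac{\phi}{1+\phi}(2-\mathsf EF)\ge1-\frac{\phi}{1+\phi}(2P_0+P_1).$$

The exploration cannot stop before it has found two closed edges or reached every node. Hence $P_0=\phi^{k-1}$ and $P_1=(k-1)(1-\phi)\phi^{k-1}$.

Node $a$ is reached if $F\le1$. It is also reached if the first $k-2$ examined edges are open and the next two are closed. Thus $\mathsf P(a\in C_0)\ge P_0+P_1+\phi^{k-2}(1-\phi)^2$, and

$$(1+\phi)\mathsf P(a\in C_0)-2P_0-P_1\ge(1-\phi)\phi^{k-2}\big(1-\phi+(k-2)\phi^2\big)\ge0.$$

This proves (10). ∎

**Lemma 9.** *Every block with $|U|>1$ satisfies $\bar c(U)+\sum_{a\in U}\Delta_a\le(\kappa+\delta)I(U)$.*

**Proof.** For $a\in U$, let $j_a\ge2$ be its degree in $G[U]$, and put

$$\nu_a=\delta+\sum_{b\in N(a)}x_{ab},\qquad J_a=\sum_{b\in N(a)}\big(\mathsf P(X_a=X_b=1)-\phi p_a\big).$$

By Lemma 5, $\sum_a\nu_a=1$. By (4), each term of $J_a$ is nonnegative and $J_a\ge\phi A_a$. Since $\mathrm{out}(U)=1$ and $x_{ab}\ge1/d_a$,

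$$\bar c(U)\le\mathsf P(X_U=1)-\phi\sum_a\nu_ap_a+\delta I(U)-\sum_a\frac{J_a}{d_a}. \tag{11}$$

We first show that

$$\Delta_a-J_a/d_a\le\kappa\phi\,w_a\mathbf 1\{j_a\ge3\}. \tag{12}$$

Drop the subscript $a$. If $\lambda\le\phi/d$, then (12) follows from $J\ge\phi A$. Assume therefore that $\lambda>\phi/d$.

If $j=2$, then $B=(d-2)(1-\phi)p-J$. Using both inequalities in (8),

$$\frac Jd+\lambda B\ge\frac Jd+\frac{\phi B}{(1+\phi)d}\ge\frac2d\cdot\frac{\phi A}{2(1+\phi)}+\Big(1-\frac2d\Big)\kappa\phi p\ge\lambda A.$$

If $j\ge3$, seeds among the core neighbors give $p-\rho\ge(1-\rho)\phi\rho d/(1+\phi\rho d)$. As $(1-\rho)(1+\phi)\ge1$,

$$\lambda\le\frac{\phi^2p}{(1+\phi)^2(p-\rho)}\le\frac{\phi(1+\phi d)}{(1-\rho)(1+\phi)^2d}\le\frac\phi d+\frac{\phi^2}{1+\phi}.$$

Hence $\Delta-J/d\le\phi^2A/(1+\phi)=\kappa\phi w$. This proves (12).

By (11) and (12), it remains to show that

$$\mathsf P(X_U=1)\le\kappa I(U)+\phi\sum_a\nu_ap_a-\kappa\phi\sum_{a:\,j_a\ge3}w_a. \tag{13}$$

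The right-hand side is the mean of

$$\xi=\kappa\sum_{a\in U}X_a+\phi\sum_{a\in U}\nu_aX_a-\kappa\phi\,\#\{a\in U:j_a\ge3,\ \text{some }b\in N(a)\text{ is essential for }a\}.$$

Condition on the seeds and on all edges not in $G[U]$. Call $u\in U$ an *entry* if an open path, possibly of length zero, joins it to a seed and has no other node in $U$. The entries are determined by the conditioning. If there is none, then $X_U=0$ and $\xi=0$.

Otherwise fix an entry $u$, and let $C$ be its open component in $G[U]$. A node $a\in C\setminus\{u\}$ is infected along a path that uses no edge from $a$ to $N(a)$. So no node of $N(a)$ is essential for it. Each node outside $C$ makes a nonnegative contribution to $\xi$. Therefore

$$\xi\ge\kappa|C|+\phi\sum_a\nu_a\mathbf 1\{a\in C\}-\kappa\phi\,\mathbf 1\{j_u\ge3\}.$$

By Lemma 8, averaged over $a$ with weights $\nu_a$, the conditional mean of $\xi$ is at least 1. This proves (13). ∎

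### D. From the graph to a line

We use the following form of the minimum-cost arborescence theorem [11], [12]. Consider a finite digraph with a sink, possibly with parallel arcs, and with nonnegative arc costs $c_e$ and weights $x_e$. Suppose that the arcs leaving every nonempty set of non-sink vertices have total weight at least 1. Then one can select one outgoing arc at each non-sink vertex so that no cycle is formed and the total cost is at most $\sum_ec_ex_e$.

**Proof (Theorem 1).** *Step 1: choosing targets.* Form a digraph on the blocks and a sink.

- Each core edge $ab$ leaving a block $U$ gives an arc of weight $x_{ab}$ and cost $\mathsf P(X_U=1,X_b=0)$. It leads to the block of $b$, or to the sink if $b$ is an anchor.
- Each block $U$ has an extra arc to the sink, of weight $\delta|U|$ and cost $\mathsf P(X_U=1)$.

By Lemma 5, there is an acyclic selection of total cost at most $\sum_U\bar c(U)$.

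Call the blocks, the twigs and the individual anchors *pieces*. A block that selects the edge $ab$ has target $b$, and a twig has its foot as target. The other pieces have no target. The pieces form a rooted forest, in which the parent of a piece is the piece containing its target.

Let $c(U)=\mathsf P(X_U=1,X_b=0)$ if the piece $U$ has target $b$, and let $c(U)=\mathsf P(X_U=1)$ if it has none. For an anchor, (8) gives $c(\{v\})+\Delta_v\le(1+\kappa)p_v$. Now add the nonnegative quantity (7) to the total cost and apply Lemmas 6, 7 and 9. The terms $\kappa\phi\rho t_v$ in Lemma 7 are absorbed by Lemma 6. With (6),

$$\sum_{\text{pieces }U}c(U)\le(\kappa+2\delta)I+I(Z)\le(\kappa+5\delta/\phi)I.$$

*Step 2: cutting the forest.* Choose a residue class of depths modulo $R$ whose pieces satisfy $\sum I(U)\le\delta I$, and erase their targets. The total cost grows by at most $\delta I$, and every tree now has at most $R$ levels.

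For each node $b$, group the pieces with target $b$ into *bundles* of exactly $R$ pieces, leaving fewer than $R$ unbundled. Each of these pieces contains a neighbor of $b$. By (4), $p_b\le(\delta/\phi)I(\text{bundle})$.

A *batch* consists of a top, which is a bundle or a piece without a target, together with all pieces reached from the top through unbundled children. The batches partition $V$. A piece has fewer than $L$ nodes and fewer than $LR$ unbundled children, so a batch has at most $Q$ nodes.

If a batch $K$ is positive, consider a positive piece nearest to its top. Either that piece has no target, or its target is uninfected, or it belongs to the top bundle and the bundle's target $b$ is infected. Thus $\mathsf P(X_K=1)$ is at most $\sum_{U\subseteq K}c(U)$, plus $p_b$ when the top is a bundle. Since the bundles are disjoint,

$$\sum_K\mathsf P(X_K=1)\le(\kappa+7\delta/\phi)I. \tag{14}$$

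*Step 3: forming the line.* List the batches in nonincreasing order of $\mathsf P(X_K=1)$, keeping each batch contiguous. Let $M\ge M_0$. Each batch then meets at most two pools.

If the right end of a pool cuts a batch, that pool contains at least $R$ whole batches. Each of them is at least as likely to be positive as the cut batch. Counting the cut batches twice therefore multiplies the sum in (14) by at most $1+\delta$. The expected number of positive pools is at most

$$(1+\delta)(\kappa+7\delta/\phi)I\le(\kappa+15\delta/\phi)I\le(\kappa+\varepsilon)nr_1.$$

There are $\lceil n/M\rceil$ first-stage tests and at most $M$ retests per positive pool. This gives (2). ∎

## III. Pooled Testing with a Homogeneous Social Graph

Write $f(S)=\mathsf P(X_S=0)$. A pool $S$ with $|S|\ge2$ has expected relative cost $1+1/|S|-f(S)$. From (3) we get $r_1=(1-s)(1+\phi s)$, and hence

$$\theta:=\omega+(1-\omega)r_0=\frac{s}{1-\phi+\phi s}=\frac{s^2}{r_0}.$$

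### A. Connected pools

We use an inequality of van den Berg and Kahn [13]. In independent bond percolation on a finite graph with arbitrary edge probabilities, let $\mathcal R_S$ be the event that a fixed node is joined to no node of $S$. Then

$$\mathsf P(\mathcal R_S)\mathsf P(\mathcal R_{S'})\le\mathsf P(\mathcal R_{S\cup S'})\mathsf P(\mathcal R_{S\cap S'}).$$

Take the fixed node to be an extra node, joined to each node of $G$ with probability $\rho$. This gives

$$f(S)f(S')\le f(S\cup S')f(S\cap S'). \tag{15}$$

**Proof (Theorem 3).** For an edge $uv$, let $g=f(\{u,v\})$. This probability is unchanged if $uv$ is deleted. Let $\sigma_u$ and $\sigma_v$ be the probabilities that $u$ and $v$, respectively, are uninfected in $G-uv$. Then

$$r_0=\phi g+(1-\phi)\sigma_u=\phi g+(1-\phi)\sigma_v,$$

so $\sigma_u=\sigma_v$. Decreasing events are positively correlated [14], so $g\ge\sigma_u^2$. Hence $r_0\le\phi g+(1-\phi)\sqrt g$, and (3) gives $g\ge s^2$.

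By (15), adding to a set $S$ a new node adjacent to $S$ multiplies $f(S)$ by at least $s^2/r_0=\theta$. A connected set of $M$ nodes therefore has $f(S)\ge r_0\theta^{M-1}$. ∎

### B. Regular graphs of large girth

**Lemma 10.** *On the infinite $d$-regular tree with prevalence rate $r_1$, every set $S$ of $M$ nodes has $f(S)\le r_0\theta^{M-1}$. Equality holds if $S$ is connected.*

**Proof.** Delete an edge $uv$, and let $s'$ be the probability that $v$ is uninfected on its own side. The two sides are independent and isomorphic, so $r_0=s'(1-\phi+\phi s')$. Thus $s'=s$.

For $M\ge2$, let $v\in S$ be a leaf of the smallest subtree containing $S$, and let $u$ be its neighbor in that subtree. Consider the side of $u$ alone. Let $\alpha$ be the probability that $S\setminus\{v\}$ and $u$ are all uninfected there. Let $\beta$ be the probability that $S\setminus\{v\}$ is uninfected and $u$ is infected there. Then

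$$f(S)=s\big(\alpha+(1-\phi)\beta\big),\qquad f(S\setminus\{v\})\ge(1-\phi+\phi s)(\alpha+\beta).$$

Hence $f(S)\le\theta f(S\setminus\{v\})$. If $u\in S$, then $\beta=0$ and equality holds. Induction on $M$ completes the proof. ∎

**Proof (Theorem 4).** Let $C(S)$ be the union of the open components that meet $S$. Then $f(S)=\mathsf E(1-\rho)^{|C(S)|}$. Replacing $|C(S)|$ by $\min\{|C(S)|,k\}$ changes this by at most $(1-\rho)^k$. The truncated expression depends only on the subgraph within distance $k$ of $S$.

Fix $k$. For large $i$ and every $S$ with $|S|\le k$, that subgraph has fewer nodes than the girth of $G_i$, so it is a forest. Embed its components far apart in the $d$-regular tree. The image of $S$ has the same truncated value.

Applying this to singletons and letting $k$ grow shows that the prevalence rates converge to that of the tree. By Lemma 10, a pool with $2\le|S|\le k$ costs at least $\Psi(|S|,r_1)-(1-\rho)^k$ per person. Every other pool costs at least $1-(1-\rho)^k$ per person, and $\inf_M\Psi(M,r_1)\le1$. Letting $i\to\infty$ and then $k\to\infty$ proves the lower bound.

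For the upper bound, cut a Hamiltonian path into pools of any fixed size $M\ge2$. By the equality case of Lemma 10, the cost tends to $\Psi(M,r_1)$. Taking the infimum over $M$ finishes the proof. ∎

**Proof (Theorem 2).** Since $\rho\le r_1\le r$, Theorem 1 applies when $r$ is small. Take $M=\lceil(\kappa r)^{-1/2}\rceil$ in (2), and let $n\to\infty$, then $r\to0$, and then $\varepsilon\to0$. This gives the upper bound.

For the lower bound, apply Theorem 4 to cycles. Here $s=(1-\rho)(1-\phi+\phi s)$, so the limiting prevalence rate can be any $r_1<r$. Put $y=\kappa r_1$. By (3), $r_0\le\theta\le1-y$. Therefore

$$\Psi(M,r_1)\ge\frac1M+\frac{My}{1+My}=\Big(\frac1M+y\Big)+\frac{y}{1/M+y}-y\ge2\sqrt y-y.$$

Letting $r_1\uparrow r$ gives $C^*(r)\ge2\sqrt{\kappa r}-\kappa r$. ∎

## IV. Numerical Results

Table I evaluates $\min_M\Psi(M,r_1)$. By Theorem 4, this is the limiting optimal cost on regular graphs of growing girth that have Hamiltonian paths and the stated prevalence rate. Cycles realize every entry. The last row is the saving $1-\sqrt\kappa$ over i.i.d. samples that Theorem 2 guarantees for all large connected graphs as $r_1\to0$.

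**Table I.** Expected relative costs, with optimal pool sizes in parentheses.

| | i.i.d. | $\phi=0.1$ | $\phi=0.3$ | $\phi=0.5$ |
|---|---|---|---|---|
| $r_1=1\%$ | 0.196 (11) | 0.179 (12) | 0.149 (14) | 0.120 (18) |
| $r_1=5\%$ | 0.426 (5) | 0.397 (6) | 0.339 (7) | 0.283 (8) |
| $r_1=10\%$ | 0.594 (4) | 0.557 (4) | 0.486 (5) | 0.415 (6) |
| Saving as $r_1\to0$ | | 9.5% | 26.6% | 42.3% |

## V. Conclusion

For uniformly seeded independent cascades at low prevalence, connectivity alone reduces the optimal cost of Dorfman's method by the factor $\sqrt{(1-\phi)/(1+\phi)}$ or better. No smaller factor holds for all large connected graphs. For homogeneous graphs, the Markov formula (1) bounds the cost of connected pools at every prevalence rate, and it is exact in the limit of large girth and fixed degree.

Three directions remain open.

**(i) Practical pool sizes.** Our $M_0$ is very large, our $\rho_0$ is very small, and the line depends on the infection probabilities. Theorem 1 is thus an asymptotic existence result. It would be useful to obtain a good rate of convergence, and to decide whether the agglomerative algorithm of [2] attains $\kappa$.

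**(ii) Unequal seeding.** Assumption (A2) cannot simply be dropped. If the only possible seed is an end of a long path, an outbreak infects about $1/(1-\phi)$ people on average and makes at least one pool positive. The constant is then at least $1-\phi>\kappa$. We do not know the sharp constant when the seeding probabilities differ by a bounded factor.

**(iii) Truncated cascades.** Inequality (4) can fail when the cascade stops after a fixed number of generations, so that model needs a different argument.

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, pp. 436–440, 1943.

[2] Y.-J. Lin, C.-H. Yu, T.-H. Liu, C.-S. Chang and W.-T. Chen, "Positively correlated samples save pooled testing costs," arXiv:2011.09794, 2020.

[3] A. Silva and A. Singh, "Group testing on a network," in *Proc. AAAI*, 2021.

[4] D. K. Sewell, "Leveraging network structure to improve pooled testing efficiency," *J. R. Stat. Soc. Ser. C*, vol. 71, pp. 1648–1662, 2022.

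[5] P. Bertolotti and A. Jadbabaie, "Network group testing," arXiv:2012.02847, 2020.

[6] J. Li, L. Chai and H. Zhang, "Graph-aware group testing with locally clustered infections," arXiv:2609.20418, 2026.

[7] H. Nikpey, J. Kim, X. Chen, S. Sarkar and S. Saeedi Bidokhti, "Group testing with correlation under edge-faulty graphs," arXiv:2202.02467, 2022.

[8] D. Kempe, J. Kleinberg and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003.

[9] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, pp. 597–603, 1976.

[10] R. S. Hazra and E. Verbitskiy, "The generalized friendship paradox for spectral centralities," arXiv:2507.13059, 2025.

[11] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, vol. 71B, pp. 233–240, 1967.

[12] D. R. Fulkerson, "Packing rooted directed cuts in a weighted directed graph," *Math. Programming*, vol. 6, pp. 1–13, 1974.

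[13] J. van den Berg and J. Kahn, "A correlation inequality for connection events in percolation," *Ann. Probab.*, vol. 29, pp. 123–126, 2001.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.
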